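\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,parskip,enumerate}
\usepackage[small]{titlesec}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{\Large A model-independent Luenberger gain for observable energy-preserving systems with at least two independent outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Luenberger observer, a copy of the plant with linear output injection, when its gain may depend on time but on nothing else. For each output matrix of rank at least two we construct one gain that works for \emph{every} observable quadratic system with an energy-preserving non-linearity, and more generally for every observable polynomial system with a one-sided linear growth bound. The error tends to zero from all initial conditions, at a prescribed rate or in a prescribed time. This gain is only locally bounded. For a given dissipative energy-preserving system, again with output rank at least two, bounded periodic gains achieve every exponential rate on bounded sets if and only if the system and its linearisations are observable. With a single output these results hold after one linear filter state is added, and an example shows that this state cannot be omitted. With a linear periodic filter of order $n+2$, exponential convergence on bounded sets is equivalent, in the dissipative case, to uniform detectability. No estimates on the size of the gains are obtained.
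\end{abstract}

\section{Introduction}

Galerkin models of incompressible flow lead to systems of the form
\begin{equation}\label{sys}
\dot x=f(x):=b+Ax+N(x)x,\qquad y=Cx,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $C\in\R^{p\times n}$ and the linear map $N:\R^n\to\R^{n\times n}$ is \emph{energy preserving}:
\begin{equation}\label{energy}
x^\top N(x)x=0,\qquad x\in\R^n .
\end{equation}
Wynn and Goulart \cite{WG} gave semidefinite programs that certify convergence of the observer
\begin{equation}\label{obs}
\dot{\hat x}=f(\hat x)-L\,(y-C\hat x)
\end{equation}
for such systems. This observer has no state other than the estimate, and its correction is linear and chosen off-line. The conditions of \cite{WG} are only sufficient, which leaves open how much so simple a structure can achieve.

Earlier results are of two kinds. The first keep the linear correction and restrict the plant. They require a Lipschitz bound \cite{Raj}, a triangular form \cite{GK}, or a Lyapunov inequality that holds over a set of Jacobians \cite{WG}. Ozan and Wynn \cite{OW} have recently extended the last approach to sliding mode synchronisation of flow models.

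Results of the second kind apply more widely but give up the form \eqref{obs}. Kazantzis--Kravaris/Luenberger observers need little more than observability \cite{KK,AP,And}, but run in other co-ordinates, generally of higher dimension, and require the inversion of a non-linear map. The constructions of \cite{BPA,SP} return to the original co-ordinates, at the price of a state-dependent gain and further geometric conditions. See \cite{BAA} for a survey.

We show that, for \eqref{sys}--\eqref{energy}, no such trade is necessary once $L$ is allowed to be a function of time.
\begin{itemize}
\item If $\rank C\ge2$, a single locally bounded function $L(t)$, which does not depend on $b$, $A$ or $N$, makes \eqref{obs} converge from all initial conditions for every observable system (Theorem \ref{thm:universal}). The same function works for all observable polynomial plants with $x^\top f(x)\le c(1+|x|^2)$.
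\item If $\rank C\ge2$ and the plant satisfies the dissipativity condition of \cite{WG}, then bounded periodic gains achieve every exponential rate on bounded sets, with arbitrarily small overshoot, if and only if the plant and its linearisations are observable (Theorem \ref{thm:periodic}). If, in addition, no non-zero orbit of $\dot\xi=N(\xi)\xi$ lies in $\ker C$, then a periodic gain gives convergence for all $\hat x_0\in\R^n$ and all $x_0$ in a given trapping ball (Theorem \ref{thm:global}).
\item If $\rank C=1$, the same statements hold with one linear filter state (Corollary \ref{cor:one}). For a dissipative plant and any $C$, a linear periodic filter of order $n+2$ can give exponential convergence on bounded sets exactly when the plant is uniformly detectable (Theorem \ref{thm:detect}).
\end{itemize}
Section \ref{sec:ex} shows that neither the time dependence nor the extra state for a single output can be dispensed with in general.

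The proof uses the copy of the plant as a multiplier. Two components of the output error, kept very small, serve as memory. Displacing the estimate in proportion to a stored number, and then reading the output, multiplies that number by a derivative of the dynamics. A linear gain can therefore evaluate certain polynomials in quantities that its designer does not know, and these polynomials suffice to approximate the error.

The closest idea known to us is that of Miller \cite{Mil}, whose linear periodic controller probes an uncertain \emph{linear} plant to evaluate polynomials in its parameters. Time-varying output feedback is also the subject of Brockett's problem \cite{Bro,MA} and of Coron's work \cite{Cor}. Universal adaptive controllers go back at least to M{\aa}rtensson \cite{Mar}, prescribed-time observers for known linear plants appear in \cite{HK}, and computation with few registers is a theme of \cite{BC}.

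\textbf{Notation}: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\partial_v$ the derivative in the direction $v$. As in \cite{WG}, $A_xv:=Av+N(x)v+N(v)x$, so that $A_x=Df(x)$. A \emph{gain} is a piecewise continuous matrix function of time that is bounded on compact intervals. We identify $z=(z_1,z_2)\in\R^2$ with $z_1+iz_2\in\C$.

\section{Observer Design}

All results for \eqref{obs} are deduced from Proposition \ref{prop:core}, which is proved in Sections \ref{sec:reg}--\ref{sec:core}. The main results are Theorems \ref{thm:universal}, \ref{thm:periodic}, \ref{thm:global} and \ref{thm:detect}.

\subsection{Error dynamics}

Let $f$ be a polynomial vector field, let $e:=\hat x-x$, and write $e=\sigma w$ with a constant $\sigma>0$. Because the correction in \eqref{obs} is linear,
\begin{equation}\label{scaled}
\dot x=f(x),\qquad \dot w=\frac{f(x+\sigma w)-f(x)}{\sigma}+L(t)Cw .
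\end{equation}
The quotient is a polynomial in $(x,\sigma,w)$. At $\sigma=0$ it equals $Df(x)w$, and we include this value of $\sigma$.

A solution of \eqref{scaled} is \emph{silent} if $Cw\equiv0$. It is then a solution for every gain. Since solutions with $L=0$ are analytic in time, such a solution is silent as soon as $Cw$ vanishes on some interval. The pair $(f,C)$ is called
\begin{itemize}
\item \emph{observable} if $w=0$ for every silent solution with $\sigma>0$, that is, if distinct states give distinct outputs;
\item \emph{infinitesimally observable} if $w=0$ for every silent solution with $\sigma=0$;
\item \emph{uniformly detectable} if $w(t)\to0$ for silent solutions with $\sigma\ge0$, uniformly on bounded sets of $(x(0),\sigma,w(0))$.
\end{itemize}

For systems of the form \eqref{sys}--\eqref{energy}, some results use the following dissipativity condition of \cite{WG}.
\begin{itemize}
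\item[(A1)] The symmetric part of $A_d$ is negative definite for some $d\in\R^n$.
\end{itemize}
By \eqref{energy}, $\frac12\frac{d}{dt}|x-d|^2=(x-d)^\top A_d(x-d)+(x-d)^\top f(d)$. Under (A1), every sufficiently large closed ball centred at $d$ is therefore invariant and absorbs bounded sets. We call such a ball $\K$ a \emph{trapping ball}. It contains an equilibrium, by Brouwer's theorem. Also by \eqref{energy},
\begin{equation}\label{growth}
\tfrac12\tfrac{d}{dt}|e|^2=e^\top(A_x+LC)e .
\end{equation}
Hence, for $x_0\in\K$, the norm $|e|$ grows at a rate of at most $\lambda+\|L(t)C\|$, where $\lambda:=\max_{x\in\K}\|A_x\|$.

It is convenient to collect $x$, $\sigma$ and the coefficients of $f$ into one vector $\theta$, and to study
\begin{equation}\label{family}
\dot\theta=h(\theta),\qquad \dot w=g(\theta,w)+L(t)Cw,
\end{equation}
where $h$ and $g$ are polynomial maps and $g(\theta,0)=0$.

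\begin{prop}\label{prop:core}
Suppose that $\rank C\ge2$, that $\Theta$ is compact, and that $w=0$ for every silent solution of \eqref{family} with $\theta(0)\in\Theta$. Let $R,\epsilon>0$. Then for every sufficiently small $\tau>0$ there is a gain on $[0,\tau]$ such that
\[
\max_{0\le t\le\tau}|w(t)|\le|w(0)|+\epsilon,\qquad |w(\tau)|\le\epsilon,
\]
whenever $\theta(0)\in\Theta$ and $|w(0)|\le R$.
\end{prop}

\subsection{Two outputs as registers}\label{sec:reg}

Choose $D\in\R^{n\times2}$ with orthonormal columns in the range of $C^\top$. Let $\Pi:=I-DD^\top$ and let $E$ be the range of $\Pi$. Both $D^\top w$ and $C\Pi w$ are linear functions of $Cw$. For $u\in E$ define
\[
r(\theta,u):=\big(D^\top g(\theta,u),\,Cu\big)\in\C\times\R^p\subset\C^{1+p},
\]
and define $m(\theta,u)$ by
\[
m(\theta,u)z:=\frac1{2\pi}\int_0^{2\pi}\ee^{-i\alpha}D^\top \frac{\partial g}{\partial w}(\theta,u)\,D(\ee^{i\alpha}z)\,d\alpha,\qquad z\in\C .
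\]
The right-hand side is real-linear in $z$ and commutes with rotations, so $m$ is a complex-valued polynomial. The \emph{register system} is
\begin{equation}\label{register}
\dot\theta=h(\theta),\qquad \dot u=\Pi g(\theta,u)+Y(t)z,\qquad \dot z=\big(m(\theta,u)+M(t)\big)z+G(t)r(\theta,u).
\end{equation}
Its controls are piecewise continuous real-linear maps $Y(t):\C\to E$ and $M(t):\C\to\C$, and a smooth complex row vector $G=(G_0,G_1)\in\C\times\C^{1\times p}$ that vanishes near the ends of the time interval. The next lemma is the only place where the second output is needed.

\begin{lem}\label{lem:emulate}
Fix controls on $[0,\tau]$ and a compact set of initial states $(\theta,u,0)$ from which the solutions of \eqref{register} exist on $[0,\tau]$. For every $\epsilon>0$ there is a gain such that the solutions of \eqref{family} with the same $\theta(0)$ and with $w(0)=u(0)$ satisfy $|w(t)-u(t)|<\epsilon$ on $[0,\tau]$.
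\end{lem}

\begin{proof}
For $\mu,\omega>0$ with $\mu\max|G_0|\le\frac12$, let
\[
a(t):=\big(\ee^{-i\omega t}+\mu G_0(t)\big)^{-1}.
\]
Introduce co-ordinates $w=u+\mu D(az)$, that is, $u=\Pi w$ and $z=(\mu a)^{-1}D^\top w$. Since $z$ and $Cu$ are linear functions of $Cw$, there is a gain with
\[
L(t)Cw=Yz+\mu D\big(\dot az+aMz+aG_1Cu\big).
\]
The terms containing $\dot a$ cancel, and \eqref{family} becomes
\begin{align*}
\dot u&=\Pi g\big(\theta,u+\mu D(az)\big)+Yz,\\
\dot z&=\big(\mu^{-1}\ee^{-i\omega t}+G_0\big)D^\top g\big(\theta,u+\mu D(az)\big)+Mz+G_1Cu .
\end{align*}
Because $a=\ee^{i\omega t}+O(\mu)$, the first term in $\dot z$ equals
\[
\mu^{-1}\ee^{-i\omega t}D^\top g(\theta,u)+G_0D^\top g(\theta,u)+\ee^{-i\omega t}D^\top\frac{\partial g}{\partial w}(\theta,u)D(\ee^{i\omega t}z)+O(\mu),
\]
uniformly in the phase $\omega t$ and on compact sets of states. Averaging over the phase therefore gives \eqref{register} with an $O(\mu)$ perturbation.

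Fix $\mu$ so small that the averaged solutions exist on $[0,\tau]$ and are close to those of \eqref{register}, and that $\mu D(az)$ is small along them. By the averaging theorem \cite{SVM}, the exact solutions converge to the averaged ones as $\omega\to\infty$, uniformly on $[0,\tau]$ and on the compact set of initial states.
\end{proof}

Let $F$ denote differentiation along $\dot\theta=h(\theta)$, $\dot u=\Pi g(\theta,u)$, and define the polynomials
\[
r_k:=(F-m)^kr,\qquad k\ge0 .
\]
They all vanish at $u=0$. Conversely, if they all vanish at $(\theta,u)$, then so does every $F^kr$. By analyticity $r$ then vanishes along the whole solution, which means that $(\theta,u)$ is a silent solution of \eqref{family}.

By Hilbert's basis theorem, finitely many real and imaginary parts of components of the $r_k$ have the same common zeros as all the $r_k$. Collect them in a vector $\varphi=(\varphi_1,\dots,\varphi_\nu)$, and let $\Phi$ be their real span. Under the hypotheses of Proposition \ref{prop:core},
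\begin{equation}\label{zero}
\varphi(\theta,u)=0\iff u=0,\qquad \theta\in\Theta,\ u\in E .
\end{equation}

\subsection{Computing with the registers}

An \emph{operation} is a continuous map of $(\theta,u,z)$ that leaves $\theta$ fixed. It is \emph{realisable} if, for each compact set of initial states and each $\epsilon>0$, there are controls of duration at most $\epsilon$ for which every solution of \eqref{register} from that set
\begin{itemize}
\item ends within $\epsilon$ of the image of its initial state, and
\item keeps $u(t)$ within $\epsilon$ of the segment joining the old and new values of $u$.
\end{itemize}
By uniform continuity on compact sets, any finite sequence of realisable operations can be executed in arbitrarily short time, with the final state arbitrarily close to the composite image and with $u(t)$ arbitrarily close to the polygon through the successive values of $u$. In particular, realisable operations that fix $u$ are closed under composition and under locally uniform limits.

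\begin{lem}\label{lem:ops}
The following operations are realisable. Variables that are not shown are unchanged.
\begin{enumerate}[(a)]
\item $z\mapsto Sz$, for any real $2\times2$ matrix $S$ with $\det S\ge0$.
\item $u\mapsto u+Yz$, for any real-linear $Y:\C\to E$.
\item $z_j\mapsto z_j+\psi(\theta,u)$, for $\psi\in\Phi$ and $j=1,2$.
\item $z_2\mapsto z_2+z_1^k\,\partial_v^k\psi(\theta,u)$, for $\psi\in\Phi$, $v\in E$ and $k\ge1$. Here $\partial_v$ acts on $u$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $\det S>0$, join $I$ to $S$ by a smooth path $S(t)$ of invertible matrices on $[0,\tau]$, obtained by rescaling a fixed path. Take $M=\dot SS^{-1}$ and $Y=G=0$, and let $\tau\to0$. Singular matrices are limits of matrices with positive determinant.

(b) Use the constant control $Y/\tau$ with $M=G=0$, and let $\tau\to0$.

(c) Let $\chi\ge0$ be smooth, of integral one and supported in $(0,\tau)$. Take $Y=M=0$ and $G=(-1)^k\chi^{(k)}c$, where $c$ is a constant row vector. Then $(\theta,u)$ is not affected by $z$. Integrating by parts $k$ times gives
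\[
z(\tau)=\ee^{\int_0^\tau m}z(0)+\int_0^\tau\chi(t)\,\ee^{\int_t^\tau m}\,c\,r_k(\theta(t),u(t))\,dt .
\]
Letting $\tau\to0$ shows that $z\mapsto z+cr_k$ is realisable. Conjugation by $\operatorname{diag}(s,1)$ turns this into
\[
z\mapsto z+\big(s^{-1}\operatorname{Re}(cr_k),\ \operatorname{Im}(cr_k)\big).
\]
Let $s\to\infty$. Since $c$ is an arbitrary complex vector, compositions of the limits give the case $j=2$. Conjugation by a rotation gives $j=1$.

(d) Alternate the operations (c) with $u\mapsto u+\delta z_1v$, and finally undo the displacement of $u$. In this way one can add
\[
\delta^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\psi(\theta,u+j\delta z_1v)
\]
to $z_2$. As $\delta\to0$ this converges locally uniformly to $z_1^k\partial_v^k\psi$, while the polygon traced by $u$ has diameter $O(\delta)$.
\end{proof}

Let $\mathcal Q$ be the smallest set of polynomials in $(\theta,u)$ that contains $\Phi$ and is closed under
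\[
q\mapsto q+\psi,\qquad q\mapsto q^k\,\partial_v^k\psi\qquad(\psi\in\Phi,\ v\in E,\ k\ge1).
\]
Call a map $V(\theta,u)\in E$ \emph{computable} if it is a finite sum $\sum_jq_jv_j$ with $q_j\in\mathcal Q$ and $v_j\in E$. Finally, call the polynomials
\begin{equation}\label{mult}
\tilde\psi^{\,k-1}\,\partial_v^k\psi\qquad(\psi,\tilde\psi\in\Phi,\ v\in E,\ k\ge1)
\end{equation}
\emph{multipliers}. They span a finite-dimensional space.

\begin{lem}\label{lem:chain}
For each $q\in\mathcal Q$ the operation $z\mapsto(q(\theta,u),0)$ is realisable. The product of a computable map and a multiplier is computable.
\end{lem}

\begin{proof}
The first statement follows by induction from Lemma \ref{lem:ops}. Begin with $z\mapsto0$. The step $q\mapsto q+\psi$ is operation (c). The step $q\mapsto q^k\partial_v^k\psi$ is operation (d) followed by the singular map $(z_1,z_2)\mapsto(z_2,0)$.

For the second statement, note that $(q+s\tilde\psi)^k\partial_v^k\psi\in\mathcal Q$ for all $s\in\R$. The coefficient of $s^{k-1}$, which is $kq\,\tilde\psi^{k-1}\partial_v^k\psi$, therefore lies in the span of $\mathcal Q$.
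\end{proof}

\subsection{Approximation of the error}\label{sec:core}

Let $\Omega$ be a compact set of points $(\theta,u)$. A \emph{fibre} of $\Omega$ is a maximal subset on which every multiplier is constant. The following is the usual localisation argument for modules in Stone--Weierstrass theory \cite{Pro}.

\begin{lem}\label{lem:SW}
Let $W:\Omega\to E$ be continuous. Suppose that on each fibre $W=\Lambda\varphi$ for some linear map $\Lambda:\R^\nu\to E$, which may depend on the fibre. Then $W$ is a uniform limit on $\Omega$ of computable maps.
\end{lem}

\begin{proof}
Let $\iota:\Omega\to\R^l$ list a basis of multipliers, and fix $\delta>0$. By compactness of $\Omega$, each point of $\iota(\Omega)$ has a neighbourhood $O$ and a map $\Lambda$ with $|W-\Lambda\varphi|<\delta$ on $\iota^{-1}(O)$. Choose finitely many pairs $(O_j,\Lambda_j)$ such that the $O_j$ cover $\iota(\Omega)$, and a subordinate partition of unity $\chi_j$. Then
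\[
\Big|W-\sum_j\chi_j(\iota)\Lambda_j\varphi\Big|<\delta\qquad\text{on }\Omega .
\]
Approximate each $\chi_j$ by a polynomial and apply Lemma \ref{lem:chain}.
\end{proof}

To describe the fibres, associate with each point $(\theta,u)$ the polynomial map
\[
P(v):=\varphi(\theta,u+v)=P_0+P_1(v)+P_2(v)+\cdots,\qquad v\in E,
\]
where $P_k$ is homogeneous of degree $k$. Thus $P_0=\varphi(\theta,u)$.

\begin{lem}\label{lem:fibre}
Let $P$ and $\tilde P$ belong to two points of the same fibre. Then $P_1=\tilde P_1$. If $P_0\neq0$ and $P$ is not affine, then there is a real $\mu\ne0$ such that $\tilde P(v)=\mu P(v/\mu)$ for all $v\in E$.
\end{lem}

\begin{proof}
Equality of the multipliers \eqref{mult} means that
\begin{equation}\label{equal}
(c^\top P_0)^{k-1}P_k=(c^\top\tilde P_0)^{k-1}\tilde P_k,\qquad c\in\R^\nu,\ k\ge1 .
\end{equation}
The case $k=1$ is the first claim. Suppose that $P_0\ne0$ and that $P_k\ne0$ for some $k\ge2$. Then $\tilde P_k\neq 0$, and the linear forms $c^\top P_0$ and $c^\top\tilde P_0$ vanish for the same $c$. Hence $\tilde P_0=\mu P_0$ with $\mu\ne0$, and \eqref{equal} gives $\tilde P_j=\mu^{1-j}P_j$ for every $j$.
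\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:core}]
Assume that $\epsilon<1$, and let $\Omega:=\Theta\times\{u\in E:|u|\le R+1\}$. By \eqref{zero}, the polynomial $P$ belonging to $(\theta,u)\in\Omega$ has exactly one zero, namely $-u$.

\emph{Step 1: on each fibre, $u=\Lambda\varphi$ for some $\Lambda$.} Suppose first that the fibre contains a point $(\theta,u)$ at which $P_0\ne0$ and $P$ is not affine. At any other point $(\tilde\theta,\tilde u)$ of the fibre, Lemma \ref{lem:fibre} gives $\tilde P_0=\mu P_0$, and comparison of the zeros gives $\tilde u=\mu u$. Any $\Lambda$ with $\Lambda P_0=u$ will therefore do.

Otherwise, at each point of the fibre either $P_0=0$ or $P$ is affine. Where $P_0=0$ we have $u=0$, so every $\Lambda$ works. Where $P$ is affine we have $P_0=P_1u$, and $P_1$ is injective because the zero is unique. As $P_1$ is constant on the fibre, take $\Lambda$ to be a left inverse of $P_1$, or $\Lambda=0$ if there is no affine point.

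\emph{Step 2: contraction of the register system.} Let $\delta:=\epsilon/8$. By Lemma \ref{lem:SW} there is a computable map $V=\sum_jq_jv_j$ with $|V-u|\le\delta$ on $\Omega$. For fixed $\theta\in\Theta$ and $|u(0)|\le R$, the solution of $du/ds=-V(\theta,u)$ satisfies
\[
|u(s)|\le\ee^{-s}|u(0)|+\delta .
\]
In particular, it remains in $\Omega$. Fix $s_*$ with $\ee^{-s_*}R\le\delta$.

This flow is the uniform limit, on $[0,s_*]$, of the polygons obtained by cycling through the steps $u\mapsto u-\Delta s\,q_j(\theta,u)v_j$ as $\Delta s\to0$. Each step is performed by loading $q_j$ into $z_1$, as in Lemma \ref{lem:chain}, and applying Lemma \ref{lem:ops}(b). Hence there are controls of arbitrarily short duration for which $|u(t)|\le|u(0)|+2\delta$ throughout and $|u|\le3\delta$ at the end.

\emph{Step 3: return to \eqref{family}.} Lemma \ref{lem:emulate} gives a gain with the same properties, with $2\delta$ and $3\delta$ replaced by $3\delta$ and $4\delta$, for initial values $w(0)\in E$. By continuous dependence they hold with $4\delta$ and $5\delta$ for all initial states in a neighbourhood of $\Theta\times\{u\in E:|u|\le R\}$.

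Precede this gain by one with $LC=-\kappa DD^\top$, acting for a time $\tau_1$. If $\tau_1$ is small and $\kappa\tau_1$ is large, then $(\theta,w)$ arrives in that neighbourhood, close to $(\theta(0),\Pi w(0))$, and $|w|$ increases by at most $\delta$ on the way.

Finally, fill the remainder of $[0,\tau]$ with $L=0$. For all $\tau$ below a threshold that depends only on $h$, $g$, $\Theta$, $R$ and $\epsilon$, this changes $w$ by at most $\delta$.
\end{proof}

\subsection{A gain that does not depend on the plant}

\begin{thm}[Universal gain]\label{thm:universal}
Suppose that $\rank C\ge2$. Let $T\in(0,\infty]$ and let $\eta:[0,T)\to(0,\infty)$ be continuous. There is a gain $L$ on $[0,T)$, depending only on $C$, $T$ and $\eta$, with the following property.

Let $f$ be any polynomial vector field on $\R^n$ such that $(f,C)$ is observable and, for some $c\ge0$,
\begin{equation}\label{onesided}
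x^\top f(x)\le c(1+|x|^2),\qquad x\in\R^n .
\end{equation}
Then for each bounded set of initial conditions $(x_0,\hat x_0)$ there is $t_*<T$ such that the observer \eqref{obs} satisfies
\[
|e(t)|\le\eta(t),\qquad t_*\le t<T .
\]
\end{thm}

\begin{proof}
Consider vector fields of a given maximal degree, and let $H_k(x)$ be the $k$th time derivative of $Cx$ along $f$. By Hilbert's basis theorem, applied in the ring of polynomials in $x$, $\tilde x$ and the coefficients of $f$, finitely many of the equations $H_k(x)=H_k(\tilde x)$ imply all of them. The observable $f$ therefore form a semi-algebraic set, by the Tarski--Seidenberg theorem \cite{BCR}. Such a set is a finite union of sets defined by polynomial equations and strict inequalities, and so is a countable union of compact sets. It follows that there are compact sets $\mathcal F_1\subset\mathcal F_2\subset\cdots$, each of bounded degree, whose union consists of all the observable polynomial vector fields.

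Choose $0=t_1<t_2<\cdots\to T$ and let $I_k:=[t_k,t_{k+1}]$. Choose a decreasing sequence $\epsilon_k\in(0,1]$ with $2\epsilon_k\le\min_{I_{k+1}}\eta$. Suppose that $L$ has been defined on $[0,t_k)$, and put
\[
R_k:=k\exp\Big(kt_{k+1}+2\int_0^{t_k}\|L(t)C\|\,dt\Big).
\]
Apply Proposition \ref{prop:core} to \eqref{scaled} with $\sigma=1$, $\Theta=\mathcal F_k\times\{|x|\le R_k\}$, radius $R_k$ and tolerance $\epsilon_k$. Take $\tau$ to divide the length of $I_k$, and repeat the resulting gain throughout $I_k$. This defines $L$.

Now fix $f$ and a bounded set of initial conditions. By \eqref{onesided}, the function $Z:=1+|x|^2+|\hat x|^2$ satisfies $\dot Z\le(4c+3\|LC\|)Z$, so the solutions exist on $[0,T)$. Moreover, $1+|x|^2$ grows at a rate of at most $2c$. For all large $k$ we therefore have $f\in\mathcal F_k$, $|e(t_k)|\le R_k$, and $|x|\le R_k$ on $I_k$.

For these $k$, each repetition of the gain in $I_k$ ends with $|e|\le\epsilon_k$, and increases $|e|$ by at most $\epsilon_k$ in between. Hence $|e|\le\epsilon_k+\epsilon_{k+1}\le\eta$ on $I_{k+1}$.
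\end{proof}

\begin{rem}
Every system \eqref{sys}--\eqref{energy} satisfies \eqref{onesided}, whether or not (A1) holds. If $T<\infty$ and $\eta(t)\to0$ as $t\to T$, then observability is also necessary, since a non-zero silent error does not vanish in finite time. The plant enters the observer only through the copy $f(\hat x)$.
\end{rem}

\subsection{Periodic gains}

For a single dissipative plant, a bounded gain is sufficient. The next result is a non-linear counterpart of the pole placement theorem.

\begin{thm}\label{thm:periodic}
Suppose that \eqref{sys}--\eqref{energy} satisfies (A1) and that $\rank C\ge2$. The following are equivalent.
\begin{enumerate}[(i)]
\item The pair $(f,C)$ is observable and infinitesimally observable.
\item For every trapping ball $\K$ and all $R,\gamma,\epsilon>0$ there is a periodic gain for which \eqref{obs} satisfies
\[
|e(t)|\le(1+\epsilon)\,\ee^{-\gamma t}|e(0)|,\qquad t\ge0,
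\]
whenever $x_0\in\K$ and $|e(0)|\le R$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (i) and let $\epsilon\le1$. Apply Proposition \ref{prop:core} to \eqref{scaled} with $(x,\sigma)\in\Theta=\K\times[0,R]$, radius $1$ and tolerance $\epsilon/3$. Choose $\tau$ so small that $\ee^{\gamma\tau}\le1+\epsilon/3$. Taking $\sigma=|e(0)|$ gives
\[
\max_{0\le t\le\tau}|e(t)|\le(1+\epsilon/3)|e(0)|,\qquad |e(\tau)|\le(\epsilon/3)|e(0)|\le\ee^{-\gamma\tau}|e(0)| .
\]
Since $\K$ is invariant and $(1+\epsilon/3)^2\le1+\epsilon$, periodic repetition gives (ii).

Conversely, the estimate in (ii) holds for $w$ in \eqref{scaled} when $\sigma>0$, and hence by continuity when $\sigma=0$. A silent solution does not depend on the gain, so it satisfies the estimate for every $\gamma$. It is therefore zero.
\end{proof}

The restriction $|e(0)|\le R$ can be removed when the conservative part of the dynamics carries energy into the measured directions.
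\begin{itemize}
\item[(A2)] No non-zero solution of $\dot\xi=N(\xi)\xi$ remains in $\ker C$.
\end{itemize}

\begin{thm}\label{thm:global}
Suppose that the hypotheses and condition (i) of Theorem \ref{thm:periodic} hold, together with (A2). For every trapping ball $\K$ and every $\gamma>0$ there are a periodic gain and a constant $c_0$ such that
\[
|e(t)|\le c_0\,\ee^{-\gamma t}|e(0)|,\qquad t\ge0,\quad x_0\in\K,\quad \hat x_0\in\R^n .
\]
\end{thm}

\begin{proof}
Call a gain of the form $-\kappa(t)C^\top$, with $\kappa\ge0$, a \emph{damping}. By \eqref{growth}, $|e|$ grows at a rate of at most $\lambda$ under any damping. For constant $\kappa$, the function $\xi(s):=e(t+s/\rho)/\rho$ satisfies
\begin{equation}\label{zoom}
\xi'=N(\xi)\xi-(\kappa/\rho)C^\top C\xi+\rho^{-1}A_x\xi .
\end{equation}

\emph{Claim 1. There is $\rho_0$ such that, for every $R'$, some damping on $[0,1]$ maps $\{|e|\le R'\}$ into $\{|e|\le\rho_0\}$.}

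Along solutions of $\xi'=N(\xi)\xi-C^\top C\xi$ the norm is non-increasing. By (A2) and analyticity it is strictly decreasing unless $\xi=0$. The time-one map therefore sends the closed unit ball into a smaller ball. By \eqref{zoom}, there are $\beta<1$ and $\rho_1\ge(1-\beta)^{-1}$ such that, for $\rho\ge\rho_1$, the choice $\kappa=\rho$ maps $\{|e|\le\rho\}$ into $\{|e|\le\beta\rho\}$ in time $1/\rho$.

Use in turn $\rho=\rho_1\beta^{-j}$ for $j=J,J-1,\dots,0$, where $\rho_1\beta^{-J}\ge R'$. The total time is at most one. Set $\kappa=0$ for the remaining time and take $\rho_0:=\ee^\lambda\rho_1$.

\emph{Claim 2. For every $\mu>0$ there are a constant damping and $R'$ such that $|e(1)|\le\max\{\mu|e(0)|,R'\}$.}

By (A2) and compactness, $\int_0^1|C\xi|^2\ge c_1>0$ for all solutions of $\xi'=N(\xi)\xi$ of unit norm. Fix $\kappa$ with $\exp(\lambda-\kappa c_1/4)\le\mu$. By \eqref{zoom} there is $\rho_2\ge2$ such that, whenever $\rho:=|e(t)|\ge\rho_2$, the mean of $|Ce|^2/|e|^2$ over $[t,t+1/\rho]$ is at least $c_1/2$.

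If $|e|\ge\rho_2$ throughout $[0,1]$, then consecutive intervals of this kind cover at least half of $[0,1]$, and \eqref{growth} gives $|e(1)|\le\mu|e(0)|$. Otherwise $|e(1)|\le R':=\ee^\lambda\rho_2$.

We now combine the claims. By Theorem \ref{thm:periodic}, there is a gain on an interval of length one that contracts errors of size at most $\rho_0$ by the factor $\ee^{-3\gamma-2\lambda}$. By \eqref{growth}, it increases the norm of any error by at most some factor $c_2$. Use the damping of Claim 2, with $\mu=\ee^{-3\gamma-\lambda}/c_2$, on $[0,1]$; the damping of Claim 1 on $[1,2]$; and this gain on $[2,3]$.

If $|e(1)|\le R'$, then $|e(2)|\le\min\{\rho_0,\ee^{2\lambda}|e(0)|\}$. If not, then $|e(3)|\le c_2\ee^\lambda\mu|e(0)|$. In both cases $|e(3)|\le\ee^{-3\gamma}|e(0)|$. Repeat with period three, and use \eqref{growth} within each period.
\end{proof}

\begin{cor}[One output]\label{cor:one}
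If $\rank C=1$, then Theorems \ref{thm:universal}, \ref{thm:periodic} and \ref{thm:global} hold, with $(e,z)$ in place of $e$, for the observer
\[
\dot{\hat x}=f(\hat x)-L_1(t)(y-C\hat x)+L_2(t)z,\qquad \dot z=-L_3(t)(y-C\hat x)+L_4(t)z,\qquad z\in\R .
\]
\end{cor}

\begin{proof}
Adjoin to the plant a measured state with $\dot x_{n+1}=-x_{n+1}$ and $x_{n+1}(0)=0$, and let $z$ be its estimate. The output matrix now has rank two, and the other hypotheses are preserved. The necessity statement is proved as before, with $z=0$.
\end{proof}

\subsection{Detectable systems}

If the plant is only detectable, then part of the error must be left to decay by itself. This case can be treated with a larger linear filter:
\begin{equation}\label{filter}
\dot{\hat x}=f(\hat x)+Y(t)z,\qquad \dot z=M(t)z-G(t)(y-C\hat x),\qquad z\in\R^{n+2}.
\end{equation}

\begin{thm}\label{thm:detect}
Suppose that \eqref{sys}--\eqref{energy} satisfies (A1), and let $C$ be arbitrary. The following are equivalent.
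\begin{enumerate}[(i)]
\item The pair $(f,C)$ is uniformly detectable.
\item For every trapping ball $\K$ and every $R>0$ there are periodic gains $Y,M,G$ and constants $c_0,\gamma>0$ such that \eqref{filter} satisfies
\[
|(e,z)(t)|\le c_0\,\ee^{-\gamma t}|(e,z)(0)|,\qquad t\ge0,
\]
whenever $x_0\in\K$ and $|(e,z)(0)|\le R$.
\end{enumerate}
\end{thm}

\begin{proof}
That (ii) implies (i) follows as in Theorem \ref{thm:periodic}, since a silent solution together with $z=0$ solves the scaled error equations.

Assume (i). After $e$ and $z$ are divided by $\sigma$, the error equations are exactly \eqref{register}, with $E=\R^n$, $u=w$, $m=0$, $r=Cw$ and $n+2$ real registers. The proofs of Lemmas \ref{lem:ops} and \ref{lem:chain} apply to the first two registers. With $H_k$ as in the proof of Theorem \ref{thm:universal}, take
\[
\varphi=\sigma^{-1}\big(H(x+\sigma w)-H(x)\big),\qquad H:=(H_0,\dots,H_l).
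\]
By Hilbert's basis theorem, $l$ can be chosen so that $\varphi=0$ characterises silent solutions, and so that the identities
\begin{equation}\label{shift}
H_k(\xi+a)-H_k(\xi)=H_k(\tilde x)-H_k(x),\qquad \xi\in\R^n,
\end{equation}
hold for all $k$ whenever they hold for $k\le l$.

The terms $q_jv_j$ of a computable map $V$ can be accumulated in the last $n$ registers and then subtracted from $w$ all at once. Consequently, on compact sets, the map
\begin{equation}\label{shot}
(w,z)\mapsto(w-V,0)
\end{equation}
can be approximated arbitrarily well in arbitrarily short time. By \emph{waiting} we mean setting $Y=M=G=0$.

\emph{Step 1: local contraction.} Let $J:=\partial\varphi/\partial w$. Its entries are multipliers, so
\[
V:=\alpha\sum_{j<k}(I-\alpha J^\top J)^jJ^\top\varphi
\]
is computable. At $\sigma=0$ we have $\varphi=Jw$ with $J=DH(x)$, and $w_k:=w-V=(I-\alpha J^\top J)^kw$. If $\alpha>0$ is small and $|w|\le1$, then $|w_k|\le1$ and $|Jw_k|^2\le1/(\alpha k)$ for all $x\in\K$.

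By (i), there is a waiting time after which every silent solution with $\sigma=0$, $x(0)\in\K$ and $|w(0)|\le1$ has norm at most $\frac18$. By compactness, the same wait reduces $w_k$ to norm at most $\frac14$ once $k$ is large. Approximate \eqref{shot} and then wait. By continuity in $\sigma$, there is $\sigma_0>0$ such that this block of gains halves $|(e,z)|$ whenever $x\in\K$ and $|(e,z)|\le\sigma_0$.

\emph{Step 2: the fibres on the attractor.} Let $\mathcal A$ be the union of the orbits that are bounded on $\R$. It is compact and attracts bounded sets. Two points of $\mathcal A$ with the same output are equal: their outputs agree on all of $\R$ by analyticity, and (i) can be applied from an arbitrarily early initial time.

Set $\sigma=1$ and $\Omega:=\{(x,e):x\in\mathcal A,\ x+e\in\mathcal A\}$. Because $H$ is a polynomial map, $U:=\{a:H(\cdot+a)=H\}$ is a subspace. Let $\pi$ be the orthogonal projection onto $U^\perp$. We claim that $\pi e$ satisfies the hypothesis of Lemma \ref{lem:SW}.

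This is clear if $H$ is affine. Otherwise the first $H_k$ that is not affine has degree exactly two, since $f$ is quadratic. On a fibre where $\varphi=0$ everywhere we have $e=0$. On any other fibre, Lemma \ref{lem:fibre} relates a point $(x,e)$ with $\varphi\ne0$ to each other point $(\tilde x,\tilde e)$. The quadratic part of $H_k$ is constant and non-zero, so $\mu=1$. Thus $\tilde P=P$, which is \eqref{shift} with $a:=\tilde x+\tilde e-x-e$.

Let $\zeta(t)$ be the output from $\tilde x$ minus the output from $x$. It is analytic and bounded on $\R$. By iteration of \eqref{shift},
\begin{equation}\label{line}
H_k(\xi+sa)-H_k(\xi)=s\,\zeta^{(k)}(0)
\end{equation}
for all integers $s$, and hence, both sides being polynomials in $s$, for all real $s$.

It follows that $s\zeta(t)$ is the difference of the outputs from $\xi+sa$ and $\xi$. Both solutions enter $\K$, so $\limsup_{t\to\infty}|s\zeta(t)|$ is bounded independently of $s$. Therefore $\zeta(t)\to0$ as $t\to\infty$. On the other hand, taking $\xi$ to be an equilibrium and differentiating \eqref{line} at $s=0$ gives $\zeta(t)=C\ee^{tA_\xi}a$. An exponential polynomial that is bounded on $\R$ and tends to zero as $t\to\infty$ vanishes identically.

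Hence $\tilde x=x$ and $\tilde e-e=a\in U$. So $\pi e$ and $\varphi\neq0$ are both constant on the fibre, and the claim follows.

\emph{Step 3: capture.} Errors in $U$ are silent. By (i), there is a waiting time that reduces every error in $U$ of size at most $\operatorname{diam}\mathcal A$ to size at most $\sigma_0/2$, for all $x\in\mathcal A$. By Step 2 and Lemma \ref{lem:SW}, choose a computable $V$ close to $\pi e$ on $\Omega$, approximate \eqref{shot}, and then wait for this time. The result is $|(e,z)|<\sigma_0$ for all initial data with $(x,\hat x)\in\mathcal A\times\mathcal A$ and $|z|\le R$.

By continuity, the same holds for $(x,\hat x)$ in a neighbourhood of $\mathcal A\times\mathcal A$. A long initial wait brings all data with $x_0\in\K$ and $|(e,z)(0)|\le R$ into that neighbourhood.

\emph{Step 4: conclusion.} As in \eqref{growth}, the block of Step 3 increases $|(e,z)|$ by at most a fixed factor $c_3$. Follow it by $j$ copies of the block of Step 1, where $2^{-j}c_3\le\frac12$. The combined block halves $|(e,z)|$ for all the data under consideration, and periodic repetition gives (ii).
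\end{proof}

\section{Examples}\label{sec:ex}

The first two examples show that the form of the observers above cannot be simplified in general. The third concerns the models studied in \cite{WG}.

\subsection{The gain must depend on time}

Consider
\begin{align*}
\dot x_1&=6-x_1+x_1x_2, & \dot x_3&=-x_3+x_3x_4,\\
\dot x_2&=8-x_2-x_1^2+x_3, & \dot x_4&=2-x_4-x_3^2,
\end{align*}
with $y=(x_1,x_4)$. Condition \eqref{energy} holds, and (A1) holds with $d=0$. Since $x_1$ cannot vanish on an interval, the first equation determines $x_2$ from the output, and the second then determines $x_3$. The same argument applies to the linearisation. Theorem \ref{thm:periodic} therefore provides periodic gains with any decay rate.

\begin{prop}
For this system, no constant gain, and no linear time-invariant filter of any order driven by $y-C\hat x$, makes the zero error locally stable at both of the equilibria $(3,-1,0,2)$ and $(-1,7,0,2)$.
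\end{prop}

\begin{proof}
Let $\mathcal L$ be the matrix of the linearised error dynamics at one of these equilibria, including the filter states. The correction does not affect columns $2$ and $3$. In $I-\mathcal L$, these columns are
\[
(-x_1,2,0,\dots,0)^\top\qquad\text{and}\qquad(0,-1,0,\dots,0)^\top .
\]
Expanding along them removes rows $1$ and $2$, which are the only rows that differ between the two equilibria. Hence $\det(I-\mathcal L)=cx_1$, with the same $c$ in both cases. Since $x_1$ takes the values $3$ and $-1$, one of the determinants is non-positive. The corresponding $\mathcal L$ has a real eigenvalue that is at least $1$.
\end{proof}

\subsection{One output requires a filter state}

Consider the planar system
\[
\dot x_1=6-x_1+x_1x_2,\qquad \dot x_2=8-x_2-x_1^2,\qquad y=x_2,
\]
which also satisfies \eqref{energy} and (A1). The output determines $x_1^2$, and so determines the analytic function $x_1$ up to sign. The functions $x_1$ and $-x_1$ cannot both satisfy the first equation, so the system is observable. A silent solution of the linearisation has $x_1w_1\equiv0$, so the system is also infinitesimally observable. Corollary \ref{cor:one} therefore applies.

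Let the plant rest at the equilibrium $(-1,7)$, and take initial errors $e(0)=(a,0)$ with $0\le a\le2$. In the next result the gain may depend on $a$ as well as on $t$. This covers state-dependent gains and the extended Kalman filter, for which other examples of non-convergence are known \cite{Kre}. The proof uses Wa\.zewski's retraction principle \cite{Har}.

\begin{prop}
Let $T>0$, and suppose that the gain $L(t,a)$ in \eqref{obs} is bounded on $[0,T]\times[0,2]$ and that the error is continuous in $(t,a)$. Then $|e(T)|>1$ for some $a\in(0,2]$.
\end{prop}

\begin{proof}
For some bounded functions $k_1,k_2$ of $(t,a)$, the error satisfies
\[
\dot e_1=6e_1+k_1e_2,\qquad \dot e_2=e_1(2-e_1)+k_2e_2 .
\]
For $a>0$ it never reaches the origin. At a point of the line $e_2=0$ with $0<e_1<2$, the solution crosses strictly into the upper half-plane. At a point with $e_1<0$ or $e_1\ge2$, it passes immediately into the open lower half-plane. This includes the point $(2,0)$, where $\dot e_1=12$.

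Let $t(a)$ be the largest $t\le T$ such that $e_2\ge0$ on $[0,t]$. The preceding observations show that $e_2>0$ on $(0,t(a))$, and that $e_2<0$ just after $t(a)$ if $t(a)<T$. They also show that, for $a<2$, solutions with nearby values of $a$ enter the upper half-plane for a common initial time. Hence $t(a)$ is continuous on $(0,2]$.

Suppose that $|e(T)|\le1$ for all $a$. Then the continuous function $a\mapsto e_1(t(a))$ takes its values in $(-\infty,1]\cup[2,\infty)$. It equals $2$ at $a=2$ and tends to $0$ as $a\to0$, which is a contradiction.
\end{proof}

Thus the conclusions of Theorems \ref{thm:universal} and \ref{thm:periodic}, which are uniform on bounded sets, can fail for \eqref{obs} when $\rank C=1$.

\subsection{The Lorenz system and a shear flow model}

The Lorenz system with $y=x_2$ is not observable, since the $x_3$-axis is invariant and produces no output. It is uniformly detectable, because silent solutions satisfy
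\[
\dot w_1=-10w_1,\qquad \dot w_3=-\tfrac83w_3+x_2w_1 .
\]
For the nine-mode model of \cite{MFE} with the first six states measured, silent solutions satisfy a triangular system
\[
\dot w_8=-d_8w_8,\qquad \dot w_9=-d_9w_9+c_9x_6w_8,\qquad \dot w_7=-d_7w_7+c_7x_6w_9,
\]
with constants $c_j$ and $d_j>0$. This model is therefore uniformly detectable at every Reynolds number. Both systems satisfy (A1), as shown in \cite{WG}, and so Theorem \ref{thm:detect} applies to them on any trapping ball.

\section{Conclusions}

For observable energy-preserving systems with at least two independent outputs, a copy of the plant with a linear, state-independent correction is sufficient for convergence, and the time-varying gain can be chosen without knowledge of the plant. A single output requires one filter state in general. For dissipative plants, bounded periodic gains give any exponential rate on bounded sets when the linearisations are also observable, and a linear periodic filter covers all uniformly detectable plants.

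These are existence results. The gains are obtained from nested limits, and we have not estimated their size or their amplification of noise, so they do not replace the semidefinite programs of \cite{WG} as a design method. We also leave open whether the filter in Theorem \ref{thm:detect} can be removed when $\rank C\ge2$.

\begin{thebibliography}{99}
\small

\bibitem{And} V.~Andrieu, \emph{Convergence speed of nonlinear Luenberger observers}, SIAM J. Control Optim. \textbf{52} (2014).

\bibitem{AP} V.~Andrieu and L.~Praly, \emph{On the existence of a Kazantzis--Kravaris/Luenberger observer}, SIAM J. Control Optim. \textbf{45} (2006).

\bibitem{BC} M.~Ben-Or and R.~Cleve, \emph{Computing algebraic formulas using a constant number of registers}, SIAM J. Comput. \textbf{21} (1992).

\bibitem{BAA} P.~Bernard, V.~Andrieu and D.~Astolfi, \emph{Observer design for continuous-time dynamical systems}, Annu. Rev. Control \textbf{53} (2022).

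\bibitem{BPA} P.~Bernard, L.~Praly and V.~Andrieu, \emph{Expressing an observer in preferred coordinates by transforming an injective immersion into a surjective diffeomorphism}, SIAM J. Control Optim. \textbf{56} (2018).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{Bro} R.~W.~Brockett, \emph{A stabilization problem}, in Open Problems in Mathematical Systems and Control Theory, Springer, 1999, 75--78.

\bibitem{Cor} J.-M.~Coron, \emph{On the stabilization of controllable and observable systems by an output feedback law}, Math. Control Signals Systems \textbf{7} (1994).

\bibitem{GK} J.-P.~Gauthier and I.~Kupka, \emph{Deterministic observation theory and applications}, Cambridge University Press, 2001.

\bibitem{Har} P.~Hartman, \emph{Ordinary differential equations}, Wiley, 1964, Chapter X.

\bibitem{HK} J.~Holloway and M.~Krstic, \emph{Prescribed-time observers for linear systems in observer canonical form}, IEEE Trans. Automat. Control \textbf{64} (2019).

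\bibitem{KK} N.~Kazantzis and C.~Kravaris, \emph{Nonlinear observer design using Lyapunov's auxiliary theorem}, Systems Control Lett. \textbf{34} (1998).

\bibitem{Kre} A.~J.~Krener, \emph{The convergence of the extended Kalman filter}, arXiv:math/0212255 (2002).

\bibitem{Mar} B.~M{\aa}rtensson, \emph{The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization}, Systems Control Lett. \textbf{6} (1985).

\bibitem{Mil} D.~E.~Miller, \emph{A new approach to model reference adaptive control}, IEEE Trans. Automat. Control \textbf{48} (2003).

\bibitem{MFE} J.~Moehlis, H.~Faisst and B.~Eckhardt, \emph{A low-dimensional model for turbulent shear flows}, New J. Phys. \textbf{6} (2004).

\bibitem{MA} L.~Moreau and D.~Aeyels, \emph{Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree}, Systems Control Lett. \textbf{51} (2004).

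\bibitem{OW} D.~E.~Ozan and A.~Wynn, \emph{A sliding mode observer perspective on chaos synchronisation of turbulent flows}, arXiv:2611.27568 (2026).

\bibitem{Pro} J.~B.~Prolla, \emph{Approximation of vector valued functions}, North-Holland, 1977.

\bibitem{Raj} R.~Rajamani, \emph{Observers for Lipschitz nonlinear systems}, IEEE Trans. Automat. Control \textbf{43} (1998).

\bibitem{SVM} J.~A.~Sanders, F.~Verhulst and J.~Murdock, \emph{Averaging methods in nonlinear dynamical systems}, 2nd ed., Springer, 2007.

\bibitem{SP} R.~G.~Sanfelice and L.~Praly, \emph{Convergence of nonlinear observers on $\R^n$ with a Riemannian metric (Part I)}, IEEE Trans. Automat. Control \textbf{57} (2012).

\bibitem{WG} A.~Wynn and P.~Goulart, \emph{Observer design for systems with an energy-preserving non-linearity}, arXiv:1202.1411 (2012).

\end{thebibliography}

\end{document}
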